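\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\eps}{\varepsilon}
\newcommand{\as}[1]{\textbf{(A#1)}}
\DeclareMathOperator{\Lip}{Lip}

\title{Consistency of $p$-Laplacian semi-supervised learning\\ by the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give short proofs of the consistency theorems of Calder and
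Drenska for semi-supervised learning with the game-theoretic $p$-Laplacian, on
general graphs and on stochastic block models. In place of a tug-of-war process
and its stopping times, we evaluate the equation at a vertex where the error is
largest. This also removes a logarithm from the error bound on general graphs
and weakens the hypothesis for block models. As a further application, we find
the $p$-dependent threshold for correct classification in block models whose
degrees grow faster than the logarithm of the number of vertices.
\end{abstract}

\tableofcontents

\section{Introduction}

In many learning problems data is plentiful, but only a small part of it comes
with labels. Graph-based semi-supervised learning joins similar data points by
edges and fills in the missing labels by solving an equation on the resulting
graph. The classical choice is Laplace's equation \cite{ZGL}. The game-theoretic
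$p$-Laplace equation, which mixes the average over neighbors with the midpoint
of the largest and smallest neighboring values, was proposed in \cite{C} for
problems with very few labels. Such a method is called \emph{consistent} if its
output is close to the true label function at the unlabeled vertices.

Calder and Drenska \cite{CD} proved consistency for the game-theoretic
$p$-Laplacian in two main settings. On a graph where each vertex is adjacent to
a label, and the true label function is bounded and varies by at most $\zeta$
along edges, they bound the error by a multiple of $\zeta\log(1/\zeta)$ for
small $\zeta$ \cite[Theorem 4.5]{CD}. On a stochastic block model with
sufficiently few edges between the blocks, they show that with high probability
no vertex is misclassified \cite[Theorem 4.20]{CD}. Their proofs, which are the
only ones we know of, construct a stochastic process from strategies in a
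tug-of-war game, verify a sub-martingale property, and apply Doob's optional
stopping theorem. The first theorem then needs a tail bound for the stopping
time and a choice of time horizon. The second needs another stopping time, an
analysis of the exit distribution, and concentration estimates for two ratios of
random degrees.

In this paper, we show that one use of the equation, at a vertex where the
error takes its largest value $M$, replaces these steps. On a general graph it
gives
\[
M\leq \zeta+(1-\theta)M,
\]
where $\theta>0$ measures the influence of the labeled neighbors. Thus
$M\leq\zeta/\theta$, with no logarithm. On a block model it rules out
$M\geq\frac12$ as soon as each vertex has more labeled neighbors in its own
block than it has neighbors in the other, which is a comparison of two binomial
variables. We recover both theorems in stronger form, together with the
gradient, classification and geometric graph estimates of \cite{CD}. The only
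theorem we quote is the Chernoff bound for a binomial variable. Two printed
statements in \cite{CD} need minor corrections (a logarithm must be nonnegative,
and a sign is misprinted), which we explain in Remarks \ref{rem:range} and
\ref{rem:sbm}.

\subsection{Outline}

Section \ref{sec:setup} introduces the equation and the earlier work on which we
draw. The two main theorems are proved in Sections \ref{sec:general} and
\ref{sec:sbm}, and Section \ref{sec:geo} treats geometric graphs. Section
\ref{sec:threshold}, which the other proofs do not need, uses the same method to
answer a question from \cite{CD} about the role of $p$ in block models. Section
\ref{sec:conc} lists some remaining problems.

\section{The graph \texorpdfstring{$p$}{p}-Laplacian and the maximum principle}
\label{sec:setup}

\subsection{The learning problem}

Let $\X$ be a finite set of vertices with weights $w_{xy}=w_{yx}\geq0$. We write
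$N_x=\{y:w_{xy}>0\}$ for the neighbors of $x$, $d_x=\sum_y w_{xy}$ for its
degree, and $\|f\|_\infty=\max_\X|f|$. Let $2\leq p\leq\infty$ and
$\alpha=1/(p-1)\in[0,1]$. The game-theoretic $p$-Laplacian of $f:\X\to\R$ is
$\Lp f=f-Tf$, where
\begin{equation}\label{eq:T}
Tf(x)=\frac{\alpha}{d_x}\sum_{y\in\X}w_{xy}f(y)
+\frac{1-\alpha}{2}\Big(\max_{N_x}f+\min_{N_x}f\Big).
\end{equation}
The true label function $g:\X\to\R$ is observed on a subset $\Gamma\subset\X$,
and the learned function $u$ solves
\begin{equation}\label{eq:bvp}
\left\{
\begin{aligned}
u&=Tu,&&\text{in }\X\setminus\Gamma\\
u&=g,&&\text{on }\Gamma.
\end{aligned}
\right.
\end{equation}
Since $T(a+bf)=a+bTf$ for all real $a,b$, we may replace the pair $(u,g)$ in
\eqref{eq:bvp} by $(-u,-g)$ or by $(1-u,1-g)$. When $g$ takes values in
$\{0,1\}$, the predicted class is found by thresholding $u$ at $\frac12$, so $x$
is classified correctly whenever $|u(x)-g(x)|<\frac12$.

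The following condition will be assumed on general graphs and verified on random
ones.
\begin{itemize}
\item[\as1] Each $x\in\X\setminus\Gamma$ has a neighbor in $\Gamma$.
\end{itemize}
Under \as1 a solution exists. Indeed, $T$ is monotone and continuous, so
iterating it on $\X\setminus\Gamma$ from the constant $\min_\Gamma g$, with the
values on $\Gamma$ held equal to $g$, gives a nondecreasing sequence bounded by
$\max_\Gamma g$ whose limit solves \eqref{eq:bvp}. From now on $u$ denotes any
solution.

\subsection{Games and maximum principles}

Examining a monotone equation at an extremal point is a classical technique.
Manfredi, Oberman and Sviridov \cite{MOS} use it to prove comparison principles
for $p$-Laplace equations on graphs, and it is the main tool in Calder's
continuum limit \cite{C}. Luiro, Parviainen and Saksman \cite{LPS} treat
existence and uniqueness for the Euclidean analogue of \eqref{eq:bvp} by direct
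analytic arguments. The observation that a game which may stop at every step
leads to a contraction in the maximum norm goes back to Shapley \cite{S}.

We also keep two ideas from \cite{CD}. There the minimizing player always moves
to a labeled neighbor. Lemma \ref{lem:step} is the analytic form of this
strategy, and our constant $\theta$ is their lower bound for the probability of
stopping in one step. Likewise, the hypothesis of Lemma \ref{lem:majority} is a
vertex-by-vertex version of a sufficient condition reached in the proof of
\cite[Theorem 4.20]{CD}. Our contribution is to combine these ideas with the
maximum principle, so that the game never has to be played.

\section{Consistency results}\label{sec:results}

\subsection{General graphs}\label{sec:general}

Throughout Section \ref{sec:general} we assume \as1. We fix any
$\delta\in(0,1]$ such that
\begin{equation}\label{eq:delta}
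\sum_{y\in\Gamma}w_{xy}\geq\delta d_x\quad\text{for all }x\in\X\setminus\Gamma,
\end{equation}
and we set
\[
\theta=\alpha\delta+\frac{1-\alpha}{2}\in(0,1].
\]
In \cite{CD}, $\delta$ is the minimum of $d_x^{-1}\sum_{y\in\Gamma}w_{xy}$ over
all of $\X$ and is assumed to be positive. This is one admissible choice.

\subsubsection{The one-step lemma}

\begin{lemma}\label{lem:step}
Let $x\in\X\setminus\Gamma$, $a\in\R$ and $M\geq0$. If $u\leq a$ on
$N_x\cap\Gamma$ and $u\leq a+M$ on $N_x$, then $u(x)\leq a+(1-\theta)M$.
\end{lemma}
\begin{proof}
Over $N_x$, the weighted mean of $u$ is at most $a+(1-\delta)M$, the maximum is
at most $a+M$, and the minimum is at most $a$. Insert these bounds in
$u(x)=Tu(x)$ and note that $\alpha(1-\delta)+\frac{1-\alpha}{2}=1-\theta$.
\end{proof}

A first consequence is the familiar bound
\begin{equation}\label{eq:range}
\min_\Gamma g\leq u\leq\max_\Gamma g.
\end{equation}
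Indeed, if $\max_\X u$ exceeded $a=\max_\Gamma g$ by $M>0$, the lemma at a
maximum point would give $M\leq(1-\theta)M$, which is impossible. The lower
bound follows by changing signs.

\subsubsection{Error estimates}

We can now prove the main estimate on general graphs.

\begin{theorem}\label{thm:main}
Assume \as1, and suppose that $|g(x)-g(y)|\leq\zeta$ whenever $w_{xy}>0$, where
$\zeta\geq0$. Then
\begin{equation}\label{eq:main}
\|u-g\|_\infty\leq\frac{\zeta}{\theta}=\frac{2\zeta}{1-\alpha+2\alpha\delta}.
\end{equation}
\end{theorem}
\begin{proof}
By a change of sign it suffices to bound $M=\max_\X(u-g)$, and we may assume
$M>0$. The maximum is then attained at some $x\notin\Gamma$. Put $a=g(x)+\zeta$.
Since $g\leq a$ on $N_x$, we have $u\leq a$ on $N_x\cap\Gamma$ and $u\leq a+M$
on $N_x$. Lemma \ref{lem:step} gives
\[
g(x)+M=u(x)\leq g(x)+\zeta+(1-\theta)M,
\]
that is, $\theta M\leq\zeta$.
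\end{proof}

The bound \eqref{eq:main} implies the logarithmic bounds of \cite{CD}, with
their exact constants.

\begin{corollary}\label{cor:log}
In the setting of Theorem \ref{thm:main}, if $0<\zeta\leq\|g\|_\infty$, then
\begin{equation}\label{eq:log}
\|u-g\|_\infty\leq
\left(\frac{2\log(\|g\|_\infty/\zeta)}{1-\alpha+2\alpha\delta}+2\right)\zeta,
\end{equation}
and for all neighbors $x,y$,
\begin{equation}\label{eq:grad}
|u(x)-u(y)|\leq
\left(\frac{4\log(\|g\|_\infty/\zeta)}{1-\alpha+2\alpha\delta}+5\right)\zeta.
\end{equation}
\end{corollary}
\begin{proof}
Let $m=\|u-g\|_\infty/\zeta$ and $t=\|g\|_\infty/\zeta\geq1$. We have $m\leq2t$
by \eqref{eq:range} and $m\leq1/\theta$ by \eqref{eq:main}, so
\[
m-2\leq m(1-1/t)\leq m\log t\leq\theta^{-1}\log t.
\]
This is \eqref{eq:log}. For \eqref{eq:grad}, use
$|u(x)-u(y)|\leq2\|u-g\|_\infty+\zeta$.
\end{proof}

\begin{remark}\label{rem:range}
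Theorems 4.5 and 4.6 of \cite{CD} are \eqref{eq:log} and \eqref{eq:grad} with
$\zeta$ equal to the largest increment of $g$ along an edge, which is written
there as $\|\nabla g\|_\infty\eps_W$. The condition $\zeta\leq\|g\|_\infty$ is
then automatic if $g$ does not change sign. It is tacit in \cite{CD}, where
$\theta^{-1}\log(\|g\|_\infty/\zeta)$ serves as a number of steps, and it cannot
be omitted. To see this, take $p=2$ and the unweighted complete graph on $n$
vertices with two labels, so that $\theta=\delta=1/(n-1)$. Let $g$ take the two
values $1$ and $-c$, where $0<c\leq1$. Then $\zeta/\|g\|_\infty=1+c$, and the
right sides of \eqref{eq:log} and \eqref{eq:grad} are negative for large $n$.
Theorem \ref{thm:main} needs no such condition.
\end{remark}

\subsubsection{Vertex classification}

For binary labels, the same lemma shows that the error decays geometrically away
from the interface between the classes. Let $D(x)\in[1,\infty]$ be the least
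number of edges in a path from $x$ to a vertex $y$ with $g(y)\neq g(x)$. The
next result contains \cite[Theorem 4.10]{CD}.

\begin{theorem}\label{thm:class}
Assume \as1, and let $g:\X\to\{0,1\}$. If $k\geq0$ is an integer and $D(x)>k$,
then $|u(x)-g(x)|\leq(1-\theta)^k$. In particular, $x$ is classified correctly
if, in addition,
\[
k>\frac{2\log2}{1-\alpha+2\alpha\delta}.
\]
\end{theorem}
\begin{proof}
The case $k=0$ follows from \eqref{eq:range}. Let $k\geq1$, $D(x)>k$ and
$x\notin\Gamma$. Each $y\in N_x$ has $g(y)=g(x)$ and $D(y)>k-1$. By induction,
Lemma \ref{lem:step} applies with $a=g(x)$ and $M=(1-\theta)^{k-1}$, and gives
$u(x)-g(x)\leq(1-\theta)^k$. Changing signs gives the other inequality. Finally,
$(1-\theta)^k\leq e^{-\theta k}<\frac12$ when $k>\theta^{-1}\log2$.
\end{proof}

\subsection{Geometric graphs}\label{sec:geo}

On random graphs we need the Chernoff bounds \cite[Theorem 2.1]{JLR}: if $Z$ is
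binomial with mean $\mu$ and $\sigma\geq0$, then
\begin{equation}\label{eq:chernoff}
\P\big(Z\geq(1+\sigma)\mu\big)\leq
\exp\Big(-\frac{\mu\sigma^2}{2(1+\sigma/3)}\Big),\qquad
\P\big(Z\leq(1-\sigma)\mu\big)\leq\exp\Big(-\frac{\mu\sigma^2}{2}\Big).
\end{equation}
We use the geometric model of \cite{CD}.
\begin{itemize}
\item[\as2] The $n$ vertices are independent samples from a density $\rho$ on a
bounded Lipschitz domain $\Omega\subset\R^d$, where $\rho$ lies between two
positive constants. Each vertex is independently placed in $\Gamma$ with
probability $\beta\in(0,1)$.
\item[\as3] For some constants $c_1,c_2>0$ and $0<\eps_1\leq\eps_2\leq1$,
\[
c_1\eps_1^{-d}\mathbf{1}_{|x-y|<\eps_1}\leq w_{xy}\leq
c_2\eps_2^{-d}\mathbf{1}_{|x-y|<\eps_2}.
\]
\end{itemize}
To apply Theorem \ref{thm:main} we only have to count neighbors, which we do as
in \cite[Theorem 4.17]{CD}.

\begin{corollary}\label{cor:geo}
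Assume \as2 and \as3. There is $c=c(\Omega,\rho,c_1,c_2)>0$ such that, with
probability at least $1-ne^{-cn\eps_2^d}-ne^{-c\beta n\eps_1^d}$, condition \as1
holds, \eqref{eq:delta} holds with $\delta=c\beta$, and for every Lipschitz $g$,
\[
\|u-g\|_\infty\leq\frac{2\Lip(g)\,\eps_2}{1-\alpha+2c\alpha\beta}.
\]
\end{corollary}
\begin{proof}
Taking $c\leq\log2$, we may assume $n\eps_2^d>1$, since otherwise the claim is
empty. As $\Omega$ is Lipschitz, a ball of radius $\eps\leq1$ centered in
$\Omega$ has probability comparable to $\eps^d$. Condition on the position of a
vertex $x$. The number of other vertices within $\eps_2$ of $x$, and the number
of other labeled vertices within $\eps_1$, are binomial with means comparable to
$n\eps_2^d$ and $\beta n\eps_1^d$. By \eqref{eq:chernoff} and a union bound,
with the stated probability the first is at most twice its mean and the second
at least half its mean, for every $x$. Then \as3 gives $d_x\leq Cn$ (a loop adds
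at most $c_2n$) and $\sum_{y\in\Gamma}w_{xy}\geq\beta n/C$, with
$C=C(\Omega,\rho,c_1,c_2)$. Now apply Theorem \ref{thm:main} with
$\zeta=\Lip(g)\eps_2$.
\end{proof}

For fixed $p>2$ the error is therefore $O(\eps_2)$, which removes the logarithm
from \cite[Corollary 4.18]{CD}. For $p=2$, Calder, Slep\v{c}ev and Thorpe
\cite{CST} obtain a better dependence on $\beta$ under further assumptions.

\subsection{Stochastic block model graphs}\label{sec:sbm}

We start with a deterministic criterion, valid on any weighted graph. Given
$g:\X\to\{0,1\}$, let $\X_j=\{x:g(x)=j\}$, and for $x\in\X_j$ set
\[
a_x=\sum_{y\in\X_j\cap\Gamma}w_{xy},\qquad b_x=\sum_{y\in\X_{1-j}}w_{xy}.
\]

\begin{lemma}\label{lem:majority}
Let $2\leq p<\infty$. If $a_x>b_x$ for all $x\in\X\setminus\Gamma$, then \as1
holds and $\|u-g\|_\infty<\frac12$.
\end{lemma}
\begin{proof}
Since $a_x>0$, \as1 holds, and $0\leq u\leq1$ by \eqref{eq:range}. Suppose that
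$M=\|u-g\|_\infty\geq\frac12$, and let $x\notin\Gamma$ attain this value.
Passing to $(1-u,1-g)$ if necessary, we may assume $g(x)=0$ and $u(x)=M$. We
have $u=0$ on $\X_0\cap\Gamma$, $u\leq M$ on $\X_0$, and $u\leq1$ on $\X_1$.
Hence
\[
\sum_{y\in\X}w_{xy}\big(u(y)-M\big)\leq-a_xM+b_x(1-M)\leq\frac{b_x-a_x}{2}<0,
\]
so the weighted mean of $u$ over $N_x$ is less than $M$. Also $\min_{N_x}u=0$,
so $\frac12(\max_{N_x}u+\min_{N_x}u)\leq\frac12\leq M$. Since $\alpha>0$, we
obtain $Tu(x)<M=u(x)$, a contradiction.
\end{proof}

In the stochastic block model (SBM), the blocks $\X_0,\X_1$ have fixed sizes
$n_0,n_1\geq2$. Two distinct vertices are joined by an edge of weight one with
probability $r\in(0,1)$ if they lie in the same block, and with probability
$q\in(0,1)$ otherwise. Each vertex belongs to $\Gamma$ with probability
$\beta\in(0,1)$, and all these choices are independent.

\begin{theorem}\label{thm:sbm}
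Let $2\leq p<\infty$, $\sigma_1\geq0$ and $0\leq\sigma_2<1$. If
\begin{equation}\label{eq:rq}
\frac{r}{q}\beta>\frac{1+\sigma_1}{1-\sigma_2}
\max\Big\{\frac{n_0}{n_1-1},\frac{n_1}{n_0-1}\Big\},
\end{equation}
then every vertex of the SBM is classified correctly with probability at least
\begin{equation}\label{eq:prob}
1-\sum_{j=0}^1n_j\left\{
\exp\Big(-\frac{qn_{1-j}\sigma_1^2}{2(1+\sigma_1/3)}\Big)
+\exp\Big(-\frac14\beta rn_j\sigma_2^2\Big)\right\}.
\end{equation}
\end{theorem}
\begin{proof}
For $x\in\X_j$, the variables $a_x$ and $b_x$ are binomial with means
$\beta r(n_j-1)\geq\frac12\beta rn_j$ and $qn_{1-j}$. By \eqref{eq:chernoff},
\eqref{eq:rq} and a union bound, with probability at least \eqref{eq:prob} we
have
\[
b_x<(1+\sigma_1)qn_{1-j}<(1-\sigma_2)\beta r(n_j-1)<a_x
\]
for $j=0,1$ and all $x\in\X_j$. Lemma \ref{lem:majority} now applies.
\end{proof}

\begin{remark}\label{rem:sbm}
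Theorem \ref{thm:sbm} implies \cite[Theorem 4.20]{CD}. That result has the
larger factor $(1+\sigma_1)(1+\sigma_2)/(1-\sigma_2)^2$ in \eqref{eq:rq}, and
the larger term $3\exp(-\frac18\beta rn_j\sigma_2^2)$ in place of the second
exponential in \eqref{eq:prob}. This term appears in \cite{CD} with a minus sign
inside the braces. The sign is a misprint, since it would give a probability
greater than one at $\sigma_2=0$.
\end{remark}

\subsection{The dependence on \texorpdfstring{$p$}{p}}\label{sec:threshold}

Condition \eqref{eq:rq} does not involve $p$, although the experiments in
\cite[Section 4.4]{CD} improve markedly as $p$ grows. Calder and Drenska ask for
a condition that reflects this \cite[Section 5]{CD}. We obtain one by comparing
$u$ with an approximate solution instead of with $g$.

\begin{lemma}\label{lem:stable}
Let $2\leq p<\infty$, and assume \as1 and \eqref{eq:delta}. If $v=g$ on
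$\Gamma$ and $|\Lp v|\leq\eta$ on $\X\setminus\Gamma$, where $\eta\geq0$, then
$\|u-v\|_\infty\leq\eta/(\alpha\delta)$.
\end{lemma}
\begin{proof}
If $M=\|u-v\|_\infty>0$, it is attained at some $x\notin\Gamma$. Over $N_x$, the
weighted means of $u$ and $v$ differ by at most $(1-\delta)M$, while their
maxima, and their minima, differ by at most $M$. Thus
$M\leq|Tu(x)-Tv(x)|+\eta\leq(1-\alpha\delta)M+\eta$.
\end{proof}

We will take $v$ constant on the unlabeled part of each block. For $p=2$, de
Lara and Bonald \cite{LB} computed solutions of this form, and the resulting
condition for correct classification, on a deterministic block model with
weights $r$ and $q$.

\begin{theorem}\label{thm:threshold}
Fix $2\leq p<\infty$ and $\beta\in(0,1)$. Consider SBMs with
$n=n_0+n_1\to\infty$, $n_0/n_1\to\kappa\in[1,\infty)$, $r/q\to s\in(0,\infty)$
and $nq/\log n\to\infty$. If
\begin{equation}\label{eq:threshold}
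\frac{p-2+\beta}{p-1}\Big(s-\frac1s\Big)>\kappa-\frac1\kappa,
\end{equation}
then with probability tending to one every vertex is classified correctly. If
the opposite strict inequality holds, then with probability tending to one every
unlabeled vertex of $\X_1$ is misclassified.
\end{theorem}
\begin{proof}
Let $R_0=s\kappa$, $R_1=s/\kappa$ and
$\omega=1-\alpha(1-\beta)=\frac{p-2+\beta}{p-1}\in(0,1)$. Consider the linear
system
\begin{equation}\label{eq:system}
m_j=\frac{\alpha}{1+R_j}\Big(R_j\big(\beta+(1-\beta)m_j\big)
-\big(\beta+(1-\beta)m_{1-j}\big)\Big),\qquad j=0,1.
\end{equation}
It can be written as
$(1+\omega R_j)m_j+(1-\omega)m_{1-j}=\alpha\beta(R_j-1)$. The determinant
$\Delta=(1+\omega R_0)(1+\omega R_1)-(1-\omega)^2$ is positive, and Cramer's
rule gives
\begin{equation}\label{eq:m}
m_j=\frac{\alpha\beta s}{\Delta}
\left(\omega\Big(s-\frac1s\Big)+(-1)^j\Big(\kappa-\frac1\kappa\Big)\right).
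\end{equation}
By \eqref{eq:system} we have $\max_j|m_j|\leq\beta+(1-\beta)\max_j|m_j|$, so
$|m_j|\leq1$. Define $v=g$ on $\Gamma$ and $v=\frac12(1-(-1)^jm_j)$ on
$\X_j\setminus\Gamma$.

For $x\in\X_j$, the numbers of neighbors of $x$ in the four sets
\[
\X_j\cap\Gamma,\qquad\X_j\setminus\Gamma,\qquad
\X_{1-j}\cap\Gamma,\qquad\X_{1-j}\setminus\Gamma
\]
are binomial with means of order $nq$. Apply \eqref{eq:chernoff} with
$\sigma=(\log n/(nq))^{1/4}$ and take a union bound. With probability tending to
one, all $4n$ counts are within a factor $1\pm\sigma$ of their means. On this
event, uniformly in $x$, the four counts are asymptotically in the proportions
\[
\beta R_j:(1-\beta)R_j:\beta:(1-\beta).
\]
For large $n$ they are all positive, and \eqref{eq:delta} holds with
$\delta=\beta/2$.

On the four sets, $f=(-1)^j(1-2v)$ takes the values $1$, $m_j$, $-1$ and
$-m_{1-j}$. Hence for $x\in\X_j\setminus\Gamma$ we have
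$\max_{N_x}f+\min_{N_x}f=0$, and \eqref{eq:system} gives
$Tf(x)=m_j+o(1)=f(x)+o(1)$. Therefore $\Lp v=o(1)$ uniformly on
$\X\setminus\Gamma$, and $\|u-v\|_\infty=o(1)$ by Lemma \ref{lem:stable}. For
large $n$, the unlabeled vertices of $\X_j$ are thus all classified correctly if
$m_j>0$ and all misclassified if $m_j<0$. The theorem follows from \eqref{eq:m}.
\end{proof}

\begin{remark}
For equal blocks, \eqref{eq:threshold} reads $s>1$ for every finite $p$. For
$\kappa=2$ and $\beta=0.2$, the critical value of $s$ is about $7.63$ at $p=2$
and $2.85$ at $p=3$, and it decreases to $2$ as $p\to\infty$. These values fit
the experiments reported in \cite[Section 4.4]{CD}. There the error falls near
$r/q=1$ for equal blocks. For unequal blocks it falls near $8$ when $p=2$ and
near $2$ for larger $p$.
\end{remark}

\section{Conclusions and future work}\label{sec:conc}

We have derived the consistency theorems of \cite{CD} directly from the graph
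$p$-Laplace equation, using probability only to count neighbors in random
graphs. The following problems are not settled by our arguments.
\begin{enumerate}
\item \textbf{Vertices far from the labels.} Lemma \ref{lem:step} gains nothing
at a vertex with no labeled neighbor. Good rates without \as1 would seem to
require barrier functions adapted to the geometry of the graph.
\item \textbf{Sparser block models.} Theorem \ref{thm:threshold} relies on the
uniform concentration of neighbor counts, which fails when $nq$ is of order
$\log n$. Theorem \ref{thm:sbm} still gives a sufficient condition in that
regime, but we do not know the threshold.
\end{enumerate}

\end{document}
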